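\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\wh}{\widehat}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}

\title{A Fattorini--Hautus theorem for the mixed null and approximate controllability of cascades with finitely many channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two linear time-invariant systems on Hilbert spaces are connected in cascade through $p<\infty$ scalar signals. We want to bring the first one exactly to rest while steering the second one close to an arbitrary target. Assume that the first system is null controllable in time $T_1$ and has a transfer function of rank $p$, and that the second one is approximately controllable in time $T_2$ and has a semigroup with dense range. We prove that, in any time $T>pT_1+T_2$, the objective can be met if and only if the cascade passes the Fattorini--Hautus test. No compactness, analyticity or basis property is required. The threshold is attained for every $p$, and the result fails for infinitely many signals. When the first system is null controllable in arbitrarily small time, we also find the minimal time. In that case, its output can approximate any signal while its state returns exactly to rest if and only if it has no transmission zero. As an application, we study a heat equation, in any dimension, which drives another system through one sensor.
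\end{abstract}

\section{Introduction}

This paper determines when a cascade of two linear systems can be controlled exactly in its first component and approximately in its second one. Lissy \cite{L} characterized such ``mixed'' objectives for bounded operators with values in a product space, by combining Douglas' theorem \cite{Do} with its non-quantitative counterpart. He showed that exact solvability for the first component and approximate solvability for the pair are not enough. What is missing is a uniqueness property for limits of adjoint states. For a control system, this is a unique continuation property for the time-dependent adjoint equation, with data in an abstract completion, and it has to be established for each system. We show that for cascades coupled through finitely many independent signals, under a backward uniqueness assumption, it can be replaced by the Fattorini--Hautus test on the eigenvectors of the adjoint (Theorem \ref{th:main}). The control time is explicit.

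Mixed controllability goes back to Zuazua's work on thermoelasticity \cite{Z}. The closest earlier result is due to Davron, Lissy and Marx \cite{DLM}. They deduce from \cite{L} sufficient conditions for abstract cascades, and they prove the mixed property for a one-dimensional heat equation driving a string. Other heat--wave cascades are studied by spectral methods in \cite{LPT}. The test itself comes from \cite{F,H}. It characterizes approximate controllability for parabolic systems with a complete set of eigenvectors \cite{F}, and it characterizes exact or null controllability when these are already known up to a finite-dimensional defect \cite{DO,O}. Two systems with a common input are treated in \cite{TW00} when one of them is finite-dimensional, and in \cite[Section 5.2]{O} when one is exactly controllable and the other is null controllable and eventually compact. These arguments are not available here. Our second system may have no eigenvector, the cascade need not be null controllable, and the defect may be infinite-dimensional.

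The proof studies the signals that the first system emits when it goes from rest to rest. They are stable under convolution, and their determinants play the role of a characteristic polynomial. Related algebraic ideas appear in the coprimeness criteria of Fuhrmann \cite{Fu} and Yamamoto \cite{Y}, and in the time bounds for difference equations of \cite{CFMS}. The complex analysis is adapted from the theory of mean-periodic functions \cite{S,K}.

\subsection{Cascade systems}

All spaces are complex Hilbert spaces, with left-linear products. A \emph{control system} $x'=Ax+Bu$ consists of the generator $A$ of a $C_0$-semigroup and of an admissible, possibly unbounded, control operator $B$ (see \cite{TW}). Controls are $L^2$ in time. The system is \emph{null controllable} in time $T$ if every state can be steered to $0$ in time $T$. It is \emph{approximately} (resp. \emph{exactly}) \emph{controllable} in time $T$ if the states reachable from $0$ in time $T$ form a dense subspace (resp. the whole space).

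We consider an \emph{actuator} $\Sigma_1$ and a \emph{plant} $\Sigma_2$,
\begin{equation}\label{cascade}
\Sigma_1:\ \ y'=A_1y+B_1u,\quad v=Cy+Du,\qquad\qquad \Sigma_2:\ \ z'=A_2z+B_2v,
\end{equation}
with $u(t)\in U$, $y(t)\in X_1$, $v(t)\in Y$ and $z(t)\in X_2$. The plant is a control system, with semigroup $S_2$. The actuator is a well-posed linear system (see \cite{St}), so the formula for $v$ may be only formal. We use the following properties. The state $y$ and the output $v\in L^2_{loc}$ depend linearly, continuously and causally on $(y(0),u)$, in a time-invariant way. There is a holomorphic \emph{transfer function} $G(s):U\to Y$, defined on a right half-plane, such that
\begin{equation}\label{transfer}
\wh y(s)=(s-A_1)^{-1}B_1\wh u(s),\qquad \wh v(s)=G(s)\wh u(s)
\end{equation}
there, whenever $\Sigma_1$ starts from rest and $u$ has compact support. Here and below, functions are extended by $0$ to $\R$, and $\wh f(s)=\int_\R e^{-st}f(t)\,dt$. The choice $v=u$ is allowed; it describes two systems driven by the same control.

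By \cite[Theorem 2.4]{DLM}, \eqref{cascade} defines a control system $(A,B)$ with state $x=(y,z)\in X=X_1\times X_2$. We call $S$ its semigroup and $R_T$ the space of states reachable from $0$ in time $T$. The space $\mathcal I=(\bigcup_{T>0}R_T)^\perp$ is invariant under $S^*$.

\subsection{The mixed objective and some necessary conditions}

The objective of \cite{L} takes the following form for \eqref{cascade}.

\begin{goal}[in time $T$]\label{goal}
Given $(y(0),z(0))\in X$, $z^T\in X_2$ and $\varepsilon>0$, find $u\in L^2(0,T;U)$ such that $y(T)=0$ and $\|z(T)-z^T\|\leqslant\varepsilon$.
\end{goal}

The Fattorini--Hautus test is the condition
\begin{equation}\label{FH}\tag{FH}
\forall\lambda\in\C,\ \forall\xi\in D(A^*),\qquad \big(A^*\xi=\bar\lambda\xi\ \text{ and }\ B^*\xi=0\big)\ \Rightarrow\ \xi=0 .
\end{equation}
If $A^*\xi=\bar\lambda\xi$, every trajectory satisfies
\begin{equation}\label{mode}
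\langle x(T),\xi\rangle=e^{\lambda T}\langle x(0),\xi\rangle+\int_0^Te^{\lambda(T-t)}\langle u(t),B^*\xi\rangle\,dt .
\end{equation}
Hence \eqref{FH} means that $\mathcal I$ contains no eigenvector of $A^*$.

\begin{proposition}\label{nec}
If Goal \ref{goal} holds in time $T$, then $\Sigma_1$ is null controllable in time $T$, $\Sigma_2$ is approximately controllable in time $T$, and \eqref{FH} holds. If moreover $X_2\neq\{0\}$, then $G\not\equiv0$.
\end{proposition}

\begin{proof}
Only \eqref{FH} needs an argument. Let $A^*\xi=\bar\lambda\xi$ and $B^*\xi=0$. Take $x(0)=\xi$ and $z^T=0$. Then $x(T)$ can be made arbitrarily small, whereas $\langle x(T),\xi\rangle=e^{\lambda T}\|\xi\|^2$ by \eqref{mode}. So $\xi=0$.
\end{proof}

\section{Main result}

We work under the following assumptions.
\begin{itemize}
\item[(H1)] $\Sigma_1$ is null controllable in time $T_1>0$.
\item[(H2)] $\Sigma_2$ is approximately controllable in time $T_2>0$, and every $S_2(t)$ has dense range.
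\item[(H3)] $Y=\C^p$ with $1\leqslant p<\infty$, and $G(s)$ is onto for at least one $s$.
\end{itemize}

\begin{theorem}\label{th:main}
Assume (H1)--(H3) and let $T>pT_1+T_2$. Then the three properties below are equivalent.
\begin{itemize}
\item[(i)] (mixed controllability) Goal \ref{goal} holds in time $T$.
\item[(ii)] (approximate version, in some time) There is $T'>0$ such that, for any initial state, any $z^T\in X_2$ and any $\varepsilon>0$, some control gives $\|y(T')\|+\|z(T')-z^T\|\leqslant\varepsilon$.
\item[(iii)] (spectral test) Condition \eqref{FH} holds.
\end{itemize}
Suppose in addition that $S_2$ is a group or an analytic semigroup. Then, whether or not \eqref{FH} holds, the closure of $\{z:(0,z)\in R_T\}$ consists of those $z$ for which $(0,z)$ is orthogonal to all generalized eigenvectors of $A^*$ that lie in $\mathcal I$.
\end{theorem}

\begin{remark}
The space $U$ may be infinite-dimensional. The dense range assumption says that $S_2(t)^*$ is injective, which holds for groups and for analytic semigroups. When $p=1$ and $X_2\ne\{0\}$, all the other assumptions are necessary by Proposition \ref{nec}. So, for one channel and a plant whose semigroup has dense range, the conditions of Proposition \ref{nec}, each taken in some time, characterize the solvability of Goal \ref{goal} in some time.
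\end{remark}

\subsection{Proof of Theorem \ref{th:main}}

It is convenient to put the final time at $0$. For $f\in L^2(-\infty,0;Y)$ with compact support, let $\Psi f$ be the state at time $0$ of the plant, started from rest and driven by $f$. Set $\tau_tf=f(\cdot+t)$. For $g\in L^1(-\alpha,0)$, set $\wh g(A_2)=\int_0^\alpha g(-r)S_2(r)\,dr$, and similarly for other generators. By time invariance,
\begin{equation}\label{comm}
\Psi\tau_tf=S_2(t)\Psi f\quad(t\geqslant0),\qquad \Psi(g*f)=\wh g(A_2)\Psi f .
\end{equation}

An \emph{$L$-loop} is a control $u\in L^2(-L,0;U)$ which steers $\Sigma_1$ from $y(-L)=0$ to $y(0)=0$. Its state and its output vanish outside $[-L,0]$. Let $M_L$ be the space of outputs of $L$-loops, and let $M_\infty=\bigcup_LM_L$. Linearity, continuity and time invariance give
\begin{equation}\label{module}
\tau_tM_L\subset M_{L+t}\quad(t\geqslant0),\qquad g*M_L\subset M_{L+\alpha}\quad(g\in L^1(-\alpha,0)).
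\end{equation}
We have $\Psi M_T=\{z:(0,z)\in R_T\}$. By superposition, if (H1) holds and $T\geqslant T_1$, then
\begin{equation}\label{reduction}
\text{Goal \ref{goal} holds in time }T\iff(\Psi M_T)^\perp=\{0\}.
\end{equation}
We introduce two closed subspaces of $X_2$, both invariant under $S_2^*$:
$$Z=(\Psi M_\infty)^\perp\ \subset\ Z_L=\{\psi:\ \langle S_2(t)\Psi v,\psi\rangle=0\ \text{ for all }t\geqslant0,\ v\in M_L\}.$$
Finally, we set $\wh M_L(s)=\{\wh v(s):v\in M_L\}$, and we call $L$ \emph{spanning} if $\wh M_L(s)=\wh M_\infty(s)$ for all $s\in\C$.

By Douglas' theorem, under (H1) the null control can be chosen as a bounded linear function of the initial state. We use this without further mention.

\begin{lemma}\label{loops}
Under (H1), every $L>T_1$ is spanning and satisfies $Z_L=Z$. If (H3) also holds, then $\wh M_\infty(s_0)=\C^p$ for some $s_0$.
\end{lemma}

\begin{proof}
Let $\delta=L-T_1$, and let $u$ be an $L'$-loop with $L'>L$. Let $u'$ be a control which agrees with $u$ on $(-L',-L'+\delta)$, brings $y$ to rest at time $-L'+L$, and vanishes afterwards. Then $u'$ is the image of an $L$-loop under $\tau_{L'-L}$, and $u-u'$ is an $(L'-\delta)$-loop. By induction, each element of $M_\infty$ is a finite sum of terms $\tau_tv$ with $t\geqslant0$ and $v\in M_L$. The first claim follows from \eqref{comm} and $\wh{\tau_tv}(s)=e^{st}\wh v(s)$.

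For $e\in U$, let $u_e$ be the constant control $e$ on $(0,1)$, followed by the null control on $(1,1+T_1)$. It is a translate of a loop, and
$$\wh u_e(s)=s^{-1}(1-e^{-s})\,e+O(e^{-s}\|e\|)\qquad(s\to+\infty).$$
So $e\mapsto\wh u_e(s)$ is invertible for large real $s$. By (H3) and holomorphy, $G(s)$ is onto outside a discrete set. We conclude with \eqref{transfer}.
\end{proof}

The space $(\Psi M_T)^\perp$ has no evident invariance property. The central step is to place it inside an invariant subspace on which the semigroup satisfies a scalar convolution equation.

\begin{lemma}\label{key}
Let $Y=\C^p$, and let $\Sigma_2$ be approximately controllable in time $T_2$. Assume that $\wh M_L(s_0)=\C^p$ for some $s_0$, and that $T\geqslant pL+T_2$. Then $(\Psi M_T)^\perp\subset Z_L$, and there is a nonzero $n\in L^1(-pL,0)$ such that $\wh n(A_2)^*$ vanishes on $Z_L$.
\end{lemma}

\begin{proof}
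Let $N$ be any $p\times p$ matrix with columns $v_1,\dots,v_p\in M_L$ and $\det\wh N(s_0)\neq0$. Let $n$ and $\adj N$ be its determinant and adjugate for the convolution product, with $\adj N=\delta_0$ if $p=1$. They are supported in $[-pL,0]$ and $[-(p-1)L,0]$, and $\wh n=\det\wh N\not\equiv0$. Put $\alpha=(p-1)L+T_2$, so that $\alpha\leqslant T-L$. For $f\in L^2(-T_2,0;\C^p)$, the entries $c_j$ of $\adj N*f$ belong to $L^1(-\alpha,0)$, and Cramer's rule reads
\begin{equation}\label{cramer}
n*f=\sum_{j=1}^pc_j*v_j .
\end{equation}
For $\psi\in X_2$ and $t\geqslant 0$, set $F_j(t)=\langle S_2(t)\Psi v_j,\psi\rangle$. Applying $S_2(t)\Psi$ to \eqref{cramer} and using \eqref{comm}, we get
\begin{equation}\label{star}
\big\langle S_2(t)\Psi f,\ \wh n(A_2)^*\psi\big\rangle=\sum_{j=1}^p\int_0^\alpha c_j(-r)F_j(t+r)\,dr,\qquad t\geqslant0 .
\end{equation}

Let $\psi$ belong to $Z_L$ or to $(\Psi M_T)^\perp$. Then the $F_j$ vanish on $[0,\alpha]$; in the second case this is because $\tau_tv_j\in M_T$ for $0\leqslant t\leqslant\alpha$. We use \eqref{star} twice. First we take $t=0$. The right-hand side is zero and the vectors $\Psi f$ are dense, so $\wh n(A_2)^*\psi=0$.

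It follows that the left-hand side of \eqref{star} vanishes for all $t\geqslant0$. With $F_j=0$ on $(-\infty,0)$, this says that $\sum_jc_j*F_j=0$ on $[0,\infty)$. The same holds on $(-\infty,0)$, since $F_j=0$ on $(-\infty,\alpha]$. The $F_j$ grow at most exponentially, so for large $\re s$ the row vector $\wh F=(\wh F_1,\dots,\wh F_p)$ satisfies
$$\wh F(s)\,\adj\wh N(s)\,\wh f(s)=0 .$$
As $f$ is arbitrary, $\wh F\adj\wh N=0$. Multiplying by $\wh N$ gives $\wh n\,\wh F=0$. Hence all $F_j$ vanish identically.

Now let $v\in M_L$. For small $\varepsilon\neq0$, the same argument applies with $v_1+\varepsilon v$ in place of $v_1$. Subtracting, we obtain $\langle S_2(t)\Psi v,\psi\rangle=0$ for all $t\geqslant0$. So $\psi\in Z_L$.
\end{proof}

Next we produce eigenvectors. We need a classical fact: \emph{if two entire functions have exponential type at most $a$ and their quotient $q$ is entire, then $q$ has exponential type at most $12a$.} Indeed, the Nevanlinna characteristic satisfies $T(r,q)\leqslant2ar+o(r)$ by the first main theorem, and $\log\max_{|s|=r}|q(s)|\leqslant3T(2r,q)$.

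\begin{lemma}\label{synth}
Let $V$ be a $C_0$-semigroup on a Hilbert space $E$, with generator $\Lambda$. Assume that $\wh n(\Lambda)=0$ for some nonzero $n\in L^1(-\alpha,0)$. Let $E_0$ be the closed span of the generalized eigenvectors of $\Lambda$. Then $V(t_0)E\subset E_0$ for some $t_0\geqslant0$. In particular, if $E\neq\{0\}$ and every $V(t)$ is injective, then $\Lambda$ has an eigenvector.
\end{lemma}

\begin{proof}
For $\psi\in E$, the function
$$k(s)=\int_0^\alpha n(-t)\int_0^te^{s(t-r)}V(r)\psi\,dr\,dt$$
is entire of exponential type, and $(s-\Lambda)k(s)=\wh n(s)\psi-\wh n(\Lambda)\psi=\wh n(s)\psi$. So $\rho=k/\wh n$ is meromorphic with values in $D(\Lambda)$, and $(s-\Lambda)\rho(s)=\psi$. At a pole $\lambda$, the coefficients $\rho_j$ of $(s-\lambda)^{-j}$ satisfy $(\Lambda-\lambda)\rho_j=\rho_{j+1}$ for $j\geqslant1$. They therefore lie in $E_0$.

For $\chi\in E_0^\perp$, the function $\langle\rho(s),\chi\rangle$ is thus entire, hence of exponential type. For large $\re s$, it is the Laplace transform of $t\mapsto\langle V(t)\psi,\chi\rangle$, so it is square integrable on a vertical line. By the Paley--Wiener theorem, $\langle V(t)\psi,\chi\rangle=0$ for large $t$. So the closed sets
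$$\{(\psi,\chi)\in E\times E_0^\perp:\ \langle V(t)\psi,\chi\rangle=0\ \text{ for all }t\geqslant j\},\qquad j\in\mathbb N,$$
cover $E\times E_0^\perp$. By Baire's theorem, one of them contains a product of balls. By sesquilinearity, it is the whole space.
\end{proof}

The last lemma is the reason why no completion of the adjoint state space is needed.

\begin{lemma}\label{lift}
Assume (H1). A nonzero vector $\psi$ is an eigenvector (resp. a generalized eigenvector) of $A_2^*$ lying in $Z$ if and only if it is the second component of an eigenvector (resp. a generalized eigenvector) of $A^*$ lying in $\mathcal I$.
\end{lemma}

\begin{proof}
Since $S(t)(0,z)=(0,S_2(t)z)$, the second component of $S(t)^*(\varphi,\psi)$ is $S_2(t)^*\psi$. Together with $\{0\}\times\Psi M_T\subset R_T$, this gives the ``if'' part.

Conversely, let $E\subset Z$ be a finite-dimensional subspace invariant under $S_2^*$. The restriction of $S_2^*$ to $E$ extends to a group $V$. Given $\psi\in E$ and $x^0\in X$, choose $t\geqslant0$ and a trajectory starting from $x^0$ with $y(t)=0$, and set
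$$\ell_\psi(x^0)=\langle z(t),V(-t)\psi\rangle .$$
This number does not change if we increase $t$ and extend the control by $0$. For a given $t$, two admissible values of $z(t)$ differ by an element of $\Psi M_t$, which is orthogonal to $E$. So $\ell_\psi$ is well defined. It is linear and bounded by (H1), so that $\ell_\psi=\langle\cdot,J\psi\rangle$ for a linear map $J:E\to X$. Taking $x^0=(0,z^0)$ and $t=0$ shows that the second component of $J\psi$ is $\psi$.

Consider any trajectory on $[0,r]$, and continue it by a null control for $\Sigma_1$. The definition gives
$$\langle x(r),J\psi\rangle=\langle z(r+T_1),V(-T_1)\psi\rangle=\langle x(0),JV(r)\psi\rangle .$$
With $x(0)=0$, this shows that $J\psi\in\mathcal I$. With $u=0$ on $[0,r]$, it shows that $S(r)^*J=JV(r)$. So $J$ maps (generalized) eigenvectors to (generalized) eigenvectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
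Clearly (i) implies (ii). The proof of Proposition \ref{nec} shows that (ii) implies (iii). For the remaining implication, we prove a slightly stronger statement:
\begin{equation}\label{general}
\begin{gathered}
\text{under (H1)--(H3) and \eqref{FH}, if $L$ is spanning,}\\
\text{then Goal \ref{goal} holds in every time } T\geqslant\max(T_1,\,pL+T_2).
\end{gathered}
\end{equation}
By Lemma \ref{loops}, it applies with $L=(T-T_2)/p>T_1$.

Suppose that the goal fails. By \eqref{reduction} and Lemmas \ref{loops} and \ref{key}, the space $Z_L$ is nonzero and $\wh n(A_2)^*$ vanishes on it. We apply Lemma \ref{synth} to $\bar n$ and to the restriction of $S_2^*$ to $Z_L$, which is injective by (H2). We obtain a nonzero $\psi\in Z_L$ and $\lambda\in\C$ with $A_2^*\psi=\bar\lambda\psi$. As in \eqref{mode},
$$\langle\Psi v,\psi\rangle=\langle\wh v(\lambda),B_2^*\psi\rangle .$$
This vanishes for $v\in M_L$. Since $L$ is spanning, it vanishes for $v\in M_\infty$. So $\psi\in Z$, and Lemma \ref{lift} contradicts \eqref{FH}. This proves \eqref{general}.

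For the last assertion, take again $L=(T-T_2)/p$. Then $Z\subset(\Psi M_T)^\perp\subset Z_L=Z$. Let $E_0$ be the closed span of the generalized eigenvectors of $A_2^*$ in $Z$. By Lemma \ref{lift}, it suffices to show that $Z=E_0$. Lemma \ref{synth} gives $S_2(t)^*Z\subset E_0$ for $t\geqslant t_0$. If $S_2$ is a group, we apply $S_2(-t_0)^*$, which preserves $E_0$. If $S_2$ is analytic, then for $\psi\in Z$ and $\chi\perp E_0$ the function $\langle S_2(t)^*\psi,\chi\rangle$ vanishes for all $t>0$, hence also for $t=0$.
\end{proof}

\subsection{Optimality of the assumptions}

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(a)] For every $p$, there is a cascade satisfying \eqref{FH} and (H1)--(H3) with $T_1=T_2=1$, for which Goal \ref{goal} holds exactly when $T\geqslant p+1$.
\item[(b)] Drop from (H1)--(H3) any one of the following: the finite dimension of $Y$, the surjectivity of $G(s)$, the dense range of $S_2(t)$. Then \eqref{FH} may hold while Goal \ref{goal} fails in every time.
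\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $P$ be the cyclic permutation $e_j\mapsto e_{j+1}$ of the canonical basis of $\C^p$. Take $v=u$ and
$$y(t)=Py(t-1)+y_1(t-1)e_1+u(t),\qquad z(t)=Pz(t-1)+v(t).$$
The states at time $t$ are the restrictions of $y$ and $z$ to $(t-1,t)$, with the $L^2$ norm; equivalently, these are transport systems with boundary control. Both are exactly controllable in time $1$, and $S_2$ is unitary. Starting from rest, $y$ is an arbitrary $L^2$ function on $(0,T)$, and
$$y(t)-z(t)=\sum_{j\geqslant0}y_1(t-1-j)P^je_1 .$$
So $y_p(t)=z_p(t)$ for $t<p$, and the goal fails for $T<p+1$. For $T=p+1$, the values of $y_1$ on $(0,p)$ assign $y-z$ freely on $(p,p+1)$, and $y$ is free on that interval too. So the cascade is exactly controllable for $T\geqslant p+1$, and \eqref{FH} holds.

(b) For infinite-dimensional $Y$, take the Hilbert sum over $p$ of the previous examples. Condition \eqref{FH} holds because it holds for each summand.

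For the rank, take $X_1=\{0\}$, $U=\C$ and $v=(u,u)$. Let the plant be
$$\partial_tz=i\theta z+v_1\mathbf 1_{\theta>0}+v_2\mathbf 1_{\theta<0},\qquad z(t)\in L^2(\R,d\theta).$$
It is admissible by Plancherel's theorem. It is approximately controllable in every time, because a nonzero function in a Hardy space cannot vanish on an interval. There is no eigenvector, so \eqref{FH} holds. But $R_T$ is the Fourier transform of $L^2(-T,0)$, a proper closed subspace.

For the dense range, take $U=\ell^2$, a compact injective self-adjoint operator $K$ on $U$, and $e\notin K(U)$. Let $v=\langle u,e\rangle$. Let $\Sigma_1$ and $\Sigma_2$ be the delay lines whose states are the restrictions of $Ku$ and $v$ to $(t-1,t)$. The map $u\mapsto(Ku,\langle u,e\rangle)$ has dense range in $U\times\C$, since its adjoint is injective. So the cascade is approximately controllable in time $1$, and even property (ii) of Theorem \ref{th:main} holds. However, starting from rest, the second state vanishes whenever the first one does.
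\end{proof}

\subsection{Actuators that cost no time}

We call $\Sigma_1$ \emph{fast} if it satisfies one of the following conditions.
\begin{itemize}
\item[(F1)] It is null controllable in every positive time.
\item[(F2)] The space $U$ is finite-dimensional, the generalized eigenvectors of $A_1$ span a dense subspace, and the eigenvalues, repeated according to algebraic multiplicity, satisfy $\sum_j(1+|\lambda_j|)^{-1}<\infty$.
\end{itemize}
Condition (F2) allows a positive minimal time of null controllability.

We call $\lambda\in\C$ a \emph{zero} of $\Sigma_1$ if, for some $\eta\in\C^p\setminus\{0\}$, the cascade of $\Sigma_1$ with the scalar plant $z'=\lambda z+\langle v,\eta\rangle$ fails \eqref{FH}. Under (H1), and for bounded $C$ and $D$, this is the usual notion of transmission zero: there are $\eta\ne0$ and $\varphi$ with $(\bar\lambda-A_1^*)\varphi=C^*\eta$ and $B_1^*\varphi+D^*\eta=0$.

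\begin{theorem}\label{th:fast}
Let $Y=\C^p$, and let $\Sigma_1$ be fast and satisfy (H1).
\begin{itemize}
\item[(a)] (minimal time) Under (H2), (H3) and \eqref{FH}, Goal \ref{goal} holds whenever $T\geqslant T_1$ and $T>T_2$. So the infimum of the times in which it holds is the larger of the corresponding infima for the null controllability of $\Sigma_1$ and the approximate controllability of $\Sigma_2$.
\item[(b)] (tracking with exact return to rest) Let $T\geqslant T_1$. Then $\Sigma_1$ has no zero if and only if, for any $y(0)\in X_1$, $f\in L^2(0,T;\C^p)$ and $\varepsilon>0$, some control gives $y(T)=0$ and $\|v-f\|_{L^2(0,T)}\leqslant\varepsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\Sigma_1$ has no zero, (b) gives the goal in time $T\geqslant T_1$ for every plant, even a nonlinear one, which is approximately controllable in time $T$ from every initial state and whose final state depends continuously on $v\in L^2$. This contains \cite[Theorem 1.4]{DLM}, with its critical time. Indeed, a zero of the heat equation considered there would give a nonzero solution of $\varphi''=\bar\lambda\varphi$ with $\varphi(1)=\varphi'(1)=0$. In the presence of zeros, $T=T_2$ cannot be allowed in (a): consider $y'=u$, $v=u$ and $z(t)=-z(t-1)+v(t)$ in time $1$.
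\end{remark}

\begin{proof}
\emph{Every $L>0$ is spanning.} Under (F1), this is Lemma \ref{loops}. Assume (F2), and let $m=\dim U$. We first recall the classical construction (see \cite{R}) of a nonzero $k\in L^2(-L,0)$ whose transform vanishes at the $\lambda_j$, with multiplicities. For large $J$ and small $\delta>0$, put $a_j=2/|\lambda_j|$ and
$$Q(s)=\Big(\frac{\sinh\delta s}{\delta s}\Big)^{J+1}\prod_{j\leqslant J}(s-\lambda_j)\prod_{j>J}\Big(1-\frac{s^2}{\lambda_j^2}\Big)\Big(\frac{\sinh a_js}{a_js}\Big)^2 .$$
Since $(1+x^2)\sin^22x\leqslant4x^2$, each factor of the last product is bounded by $1$ on $i\R$, hence by $e^{2a_j|\re s|}$ on $\C$. So $Q$ is square integrable on $i\R$ and has type at most $(J+1)\delta+2\sum_{j>J}a_j$, which we make smaller than $L/2$. The Paley--Wiener theorem gives $k$ with $\wh k(s)=e^{Ls/2}Q(s)$.

The operator $\wh k(A_1)$ vanishes on the generalized eigenvectors, so it is zero, and so is its extension to $D(A_1^*)'$. For $e\in U$, the control $ke$ leads to the state $\wh k(A_1)B_1e=0$, so it is an $L$-loop. Hence there are $L$-loops $u_1,\dots,u_m$ with $\det(\wh u_1,\dots,\wh u_m)\not\equiv0$. Fix $\lambda\in\C$, and choose them so that this determinant vanishes at $\lambda$ to the least possible order.

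Let $u$ be any loop, and write $\wh u=\sum_jc_j\wh u_j$ with meromorphic $c_j$. By \eqref{transfer} and analytic continuation, the states and outputs satisfy $\wh y=\sum_jc_j\wh y_j$ and $\wh v=\sum_jc_j\wh v_j$. Suppose that $(c_j)$ has a pole at $\lambda$, with leading coefficient $\gamma\in\C^m\setminus\{0\}$. Then the loop $u_\gamma=\sum_j\gamma_ju_j$ and its state $y_\gamma$ satisfy $\wh u_\gamma(\lambda)=0$ and $\wh y_\gamma(\lambda)=0$. The control
$$t\mapsto\int_{-\infty}^te^{\lambda(t-r)}u_\gamma(r)\,dr$$
is then supported in $[-L,0]$ and leads to the state $\wh y_\gamma(\lambda)=0$ at time $0$. It is thus an $L$-loop, with transform $\wh u_\gamma(s)/(s-\lambda)$. Substituting it for some $u_j$ with $\gamma_j\ne0$ lowers the order of the determinant at $\lambda$, a contradiction. So $\wh v(\lambda)=\sum_jc_j(\lambda)\wh v_j(\lambda)\in\wh M_L(\lambda)$, and $L$ is spanning.

\emph{Proof of (a).} Apply \eqref{general} with $L$ small, and Proposition \ref{nec} for the lower bound.

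\emph{Proof of (b).} For the scalar plant, $\Psi v=\langle\wh v(\lambda),\eta\rangle$. If this vanishes on $M_\infty$, then \eqref{FH} fails by Lemma \ref{lift}. Otherwise \eqref{FH} holds, by \eqref{reduction} and Proposition \ref{nec}. So $\lambda$ is a zero if and only if $\wh M_\infty(\lambda)\neq\C^p$. By superposition, the tracking property means that $M_T$ is dense in $L^2(-T,0;\C^p)$. If $\lambda$ is a zero, then some nonzero function $e^{-\bar\lambda t}\eta$ is orthogonal to $M_T$, and tracking fails.

Assume that there is no zero. We use a local form of the Carleman transform \cite{K}; see \cite{AK} for a related statement on differentiation-invariant spaces. Let $f\in L^2(-T,0;\C^p)$ be orthogonal to $M_T$. Fix an index $i$ and put $g(t)=\overline{f_i(-t)}$, which is supported in $[0,T]$. Take $L$ so small that $a=pL<T/24$. Let $\mathcal D$ be the set of nonzero convolution determinants of matrices with columns in $M_L$. Since $L$ is spanning, the functions $\wh n$, $n\in\mathcal D$, have no common zero.

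By \eqref{cramer} and \eqref{module}, $(n*\rho)e_i\in M_T$ for all $n\in\mathcal D$ and $\rho\in L^2(a-T,0)$. Hence $n*g=0$ on $(0,T-a)$, and we can write
$$n*g=h_n+k_n,\qquad \operatorname{supp}h_n\subset[-a,0],\quad\operatorname{supp}k_n\subset[T-a,T].$$
For $n,n'\in\mathcal D$, we have $n'*h_n-n*h_{n'}=n*k_{n'}-n'*k_n$. The two sides have disjoint supports, so both vanish. Therefore $H=\wh h_n/\wh n$ and $K=e^{Ts}\wh k_n/\wh n$ do not depend on $n$, and they are entire. As quotients of functions of type at most $a$, they have type at most $12a$. Moreover $\wh g=H+e^{-Ts}K$.

The Borel transform $\mathcal BH(\zeta)=\sum_{j\geqslant0}H^{(j)}(0)\zeta^{-j-1}$ is holomorphic for $|\zeta|>12a$, and equals $\int_0^\infty e^{-\zeta s}H(s)\,ds$ for $\re\zeta>12a$. The same holds for $K$. So, for $\re\zeta>12a$,
$$\int_0^T\frac{g(t)}{\zeta+t}\,dt=\mathcal BH(\zeta)+\mathcal BK(\zeta+T).$$
By analytic continuation, this Cauchy integral has no jump across $(12a-T,-12a)$. Hence $g=0$ almost everywhere on $(12a,T-12a)$. Letting $L\to0$ gives $g=0$. Since $i$ is arbitrary, $f=0$.
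\end{proof}

\section{An example: a heat equation driving a plant through one sensor}

Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^2$, let $\omega\subset\Omega$ be open and nonempty, and let $c\in L^2(\Omega)$ be real and nonzero. We take as actuator
\begin{equation}\label{heat}
\left\{\begin{array}{rcll}
\partial_ty-\Delta y&=&\mathbf 1_\omega u&\text{in }(0,T)\times\Omega,\\
y&=&0&\text{on }(0,T)\times\partial\Omega,\\
v(t)&=&\int_\Omega c(x)y(t,x)\,dx.&
\end{array}\right.
\end{equation}
The support of $c$ need not meet $\omega$. Define
$$\mathcal Z=\{\mu\in\C:\ \exists\varphi\in H^2(\Omega)\cap H^1_0(\Omega),\ \ (\mu-\Delta)\varphi=c\text{ in }\Omega,\ \ \varphi=0\text{ in }\omega\}.$$

\begin{proposition}\label{ex}
\begin{itemize}
\item[(a)] Let $\Sigma_2$ be any plant with scalar input satisfying (H2), and let $T>T_2$. Goal \ref{goal} holds in time $T$ if and only if no eigenvalue of $A_2^*$ belongs to $\mathcal Z$.
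\end{itemize}
Now let $d\geqslant2$ and $c=\mathbf 1_O$, with $\overline O\subset\Omega$ and $O\cap\omega=\emptyset$.
\begin{itemize}
\item[(b)] If $O$ is an open rectangular box, then $\mathcal Z=\emptyset$. In any time $T>0$ and from any initial state, $v$ can approximate any function of $L^2(0,T)$ while $y(T)=0$.
\item[(c)] If $O$ is an open ball, this tracking property fails in every time. Still, Goal \ref{goal} holds for $T>T_2$ for every plant as in (a) whose semigroup is unitary.
\end{itemize}
\end{proposition}

\begin{proof}
(a) System \eqref{heat} is null controllable in every time \cite{FI,LR}. If $G\equiv0$, then $(s-\Delta)^{-1}c=0$ in $\omega$ for all $s>0$. So $e^{t\Delta}c=0$ in $\omega$ for all $t>0$, and $c=0$ by analyticity in space. Hence (H3) holds with $p=1$.

An eigenvector $(\varphi,\psi)$ violating \eqref{FH}, with eigenvalue $\mu$, is a nonzero solution of
$$A_2^*\psi=\mu\psi,\qquad(\mu-\Delta)\varphi=(B_2^*\psi)\,c,\qquad\varphi=0\text{ in }\omega .$$
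If $\psi=0$, then $\varphi=0$ by analyticity. Otherwise $B_2^*\psi\neq0$, since the plant is approximately controllable, and we can normalize it to $1$. So \eqref{FH} fails exactly when $A_2^*$ has an eigenvalue in $\mathcal Z$, and Theorem \ref{th:main} applies with $T_1$ small. As $\mathcal Z$ is stable under conjugation, the same computation shows that it is the set of zeros of \eqref{heat}.

(b) In cases (b) and (c), $\Omega\setminus\overline O$ is connected. If $\mu\in\mathcal Z$, the corresponding $\varphi$ vanishes there by analyticity. Testing its equation against exponentials gives
\begin{equation}\label{pomp}
\int_Oe^{i\zeta\cdot x}\,dx=0\qquad\text{for all }\zeta\in\C^d\text{ with }\textstyle\sum_j\zeta_j^2=-\mu .
\end{equation}
For a box with edges along the axes, take $\zeta=(\zeta_1,\zeta_2,0,\dots,0)$. The integral vanishes only if $\zeta_1$ or $\zeta_2$ lies in a fixed countable set. This accounts for only countably many points of the curve $\zeta_1^2+\zeta_2^2=-\mu$. So $\mathcal Z=\emptyset$, and Theorem \ref{th:fast}(b) applies.

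(c) Let $w$ be a nonconstant radial Neumann eigenfunction of $O$, with $\Delta w=\mu w$ and $w=1$ on $\partial O$. The function $\varphi=\mu^{-1}(1-w)\mathbf 1_O$ shows that $\mu\in\mathcal Z$, so tracking fails. On the other hand, if $r$ is the radius and $\mu=-\kappa^2\in\mathcal Z$, then \eqref{pomp} gives $\kappa\neq0$ and $J_{d/2}(r\kappa)=0$. The zeros of this Bessel function are real, so $\mathcal Z\subset(-\infty,0)$. The eigenvalues of a skew-adjoint generator are imaginary, and (a) applies.
\end{proof}

\begin{remark}
Condition \eqref{pomp} is the one that arises in the Pompeiu problem \cite{BST}. One admissible plant is the string $z_{tt}=z_{xx}$ on $(0,1)$ with $z_x(t,0)=v(t)$ and $z(t,1)=0$, whose minimal time is $2$. Another one is $z'=-iHz+vg$, where $H\geqslant0$ is self-adjoint and $g$ is a cyclic vector. The spectrum of $H$ may be continuous. Any $T_2>0$ works, since $\langle e^{-itH}g,\psi\rangle$ extends holomorphically to the lower half-plane.
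\end{remark}

\begin{remark}
Replace \eqref{heat} by $y_t-y_{xx}=\delta_{x_0}u(t)$ on $(0,\pi)$, with Dirichlet conditions, $x_0/\pi$ irrational and $c=1$. Its minimal null control time is $T^*=\limsup_k(-k^{-2}\log|\sin kx_0|)$ \cite{Dol}; assume it is finite. Condition (F2) holds, and
$$G(s)=\frac{2\sinh(\sqrt s\,x_0/2)\,\sinh(\sqrt s\,(\pi-x_0)/2)}{s\cosh(\sqrt s\,\pi/2)}$$
has only real zeros. So the cascade with the above string satisfies \eqref{FH}. By Theorem \ref{th:fast}(a), its minimal time for Goal \ref{goal} is $\max(T^*,2)$.
\end{remark}

\section{Further results, comments, open problems}

\paragraph{Feedback couplings.} Let the plant act back on the actuator. Now $\Sigma_2$ is a well-posed system with an output $w$ in a Hilbert space $W$, and $\Sigma_1$ is a well-posed system with inputs $(u,w)$. We assume that this feedback is admissible \cite[Chapter 7]{St}, so that the closed loop is well-posed, also when an external signal is added to $v$. The symbols $A,B,S,R_T,\mathcal I$ and \eqref{FH} now refer to the closed loop.

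\begin{proposition}\label{feedback}
Assume that $\Sigma_1$, with $w=0$, satisfies (H3) and is both null and approximately controllable in time $T_1$. Assume that $\Sigma_2$ is approximately controllable in time $T_2$, and that every $S(t)$ has dense range. Let $T>pT_1+\max(T_1,T_2)$. Then the closed loop is approximately controllable in time $T$ if and only if \eqref{FH} holds.

Suppose moreover that $\Sigma_1$, with $w=0$, is exactly controllable in time $T_1$, and that the map $v\mapsto w$ of $\Sigma_2$ started from rest is compact from $L^2(0,T;\C^p)$ to $L^2(0,T;W)$. Then, under \eqref{FH}, from any initial state one can prescribe $y(T)$ exactly and $z(T)$ approximately.
\end{proposition}

\begin{proof}
The necessity of \eqref{FH} follows from \eqref{mode}. For the converse, we introduce a fictitious control and then remove it, in the spirit of \cite{CL}. Add $f$ to the input of $\Sigma_2$, and let $\Xi(u,f)$ be the closed-loop state at time $0$, starting from rest. Put $T_0=\max(T_1,T_2)$. The states $\Xi(u,f)$ with $u,f$ supported in $[-T_0,0]$ are dense. Indeed, we first choose the total input $g$ of $\Sigma_2$ to place $z(0)$, which fixes $w$. We then choose $u$ to place $y(0)$, and we set $f=g-v$.

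Let $u$ be a $T$-loop of $\Sigma_1$ with $w=0$, and let $v$ be its output. The choice $f=-v$ leaves $\Sigma_2$ at rest, so $\Xi(u,-v)=0$. Hence $\Xi(0,v)\in R_T$ for all $v\in M_T$. Take $L=(T-T_0)/p>T_1$, and a determinant $n\neq0$ as in Lemma \ref{key}. For $u,f$ supported in $[-T_0,0]$, we have $n*f\in M_T$ by \eqref{cramer}, so
$$\wh n(A)\,\Xi(u,f)=\Xi(n*u,0)+\Xi(0,n*f)\in R_T .$$
Thus every $\xi\in R_T^\perp$ satisfies $\wh n(A)^*\xi=0$. For $u$ supported in $[-T_0,0]$, the function $F(t)=\langle S(t)\Xi(u,0),\xi\rangle$ vanishes on $[0,pL]$. As in Lemma \ref{key}, we get $n*F=0$ on $\R$, so $F=0$. Every compactly supported control is a finite sum of translates of such $u$, hence $R_T^\perp=\mathcal I$. If this space were nonzero, Lemma \ref{synth} would give an eigenvector of $A^*$ in it, contradicting \eqref{FH}.

Under the additional assumptions, the closed-loop map $u\mapsto y(T)$ is the sum of a surjective operator and a compact one. Its range is closed and dense, so it is onto. We first approach both targets within $\delta$. We then remove the error in $y(T)$ with a control of norm $O(\delta)$, which changes $z(T)$ by $O(\delta)$. This last step is the closed range case of \cite[Proposition 2.4]{L}.
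\end{proof}

\paragraph{Distributed couplings.} Return to the cascade \eqref{cascade}. Assumption (H3) can be dropped when the plant itself satisfies a convolution equation.

\begin{proposition}
Let $Y$ be any Hilbert space. Assume (H1), that every $S_2(t)$ has dense range, and that $\wh n(A_2)=0$ for some nonzero $n\in L^1(-\alpha,0)$. Then, for $T>T_1+\alpha$, Goal \ref{goal} holds in time $T$ if and only if \eqref{FH} holds.
\end{proposition}

\begin{proof}
Let $L=T-\alpha$, $\psi\in(\Psi M_T)^\perp$ and $v\in M_L$. The function $F(t)=\langle S_2(t)\Psi v,\psi\rangle$ vanishes on $[0,\alpha]$, so $n*F=0$ on $\R$ and $F=0$. Hence $(\Psi M_T)^\perp\subset Z_L=Z$. Under \eqref{FH}, Lemmas \ref{synth} and \ref{lift} give $Z=\{0\}$. The converse is Proposition \ref{nec}.
\end{proof}

For example, the semigroup of a string of length $1$ with fixed ends is $2$-periodic. Taking $n=\rho-\tau_2\rho$ with $\rho$ of small support, we see that any $\alpha>2$ is allowed, whatever the coupling.

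\paragraph{The minimal time for other actuators.} For an actuator that is not fast, we only obtain bounds: the minimal time lies between $\max(T_1^*,T_2^*)$ and $pT_1^*+T_2^*$, where $T_1^*$ and $T_2^*$ are the minimal times of the two systems. Both values occur, by Theorem \ref{th:fast} and Proposition \ref{sharp}. We do not know a formula in between.

\paragraph{Infinitely many channels, and the cost.} Proposition \ref{sharp} rules out a general theorem for infinitely many channels. It does not settle specific systems, such as a heat equation driving a wave equation in dimension $d\geqslant2$ through a region disjoint from $\omega$. Finally, our arguments give no estimate of the size of the control as $\varepsilon\to0$.

\end{document}
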